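\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\allowdisplaybreaks

\title{The minimum number of channels of equivariant convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many channels a deep ReLU convolutional network with periodic boundary conditions needs in order to approximate every shift-equivariant map in $L^p$. On every grid with at least three pixels, in any dimension and with kernels of size three, the answer is exactly $\max\{\cin,\cout\}$, the larger of the numbers of input and output channels. In particular, a plain stack of layers with \emph{one channel}, one scalar bias per layer and no skip connections is universal for single-channel images. This disproves the statement of Li, Lin and Shen that two channels are necessary. The same formula holds for convolutions with unrestricted filters on every finite group of order at least three. We also factor every periodic filter exactly into single-channel kernels of size three, in any dimension. One channel is not enough for uniform approximation, nor for equivariant maps on two pixels.
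\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) with periodic boundary conditions and one bias per channel commutes with every shift of its input. The most it can approximate is therefore the class of shift-equivariant maps. Once the image size is fixed, the width of such a network is its number of channels. This leads to a basic question: \emph{how few channels are enough for a deep CNN to approximate every equivariant map?}

Li, Lin and Shen \cite{LLS} studied this question in $L^p$ for single-channel images. They showed that non-residual ReLU networks with two channels are universal, and they state that one channel is not enough, whatever the kernel size \cite[Theorems 2.1(3) and 2.2(3)]{LLS}. The threshold of two is still quoted as sharp \cite{Stier}. We show that the true threshold is one, and we find it for all numbers of input and output channels.

We prove the following: \textbf{on a periodic grid with at least three pixels, deep ReLU CNNs with $c$ channels and kernels of size three are dense in the equivariant $L^p$ maps, $1\le p<\infty$, if and only if $c\ge\max\{\cin,\cout\}$.} For grayscale images, a universal network can thus be made from layers $x\mapsto\sigma(x*w+b)$ with one $3\times3$ filter $w$ and one number $b$.

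Our starting point is the periodic CNN of Liu \cite{Liu}. There, periodicity keeps the width fixed and long filters are factored into short ones. Two further steps there resemble ours: a bias erases all coordinates but one, and ReLU thresholds are then applied in an order chosen so that later ones do not spoil earlier ones. Liu uses this scheme to approximate ridge functions on a one-dimensional grid, with biases that vary from pixel to pixel and hence break equivariance. We show that a similar erasure can be done with a single scalar bias, on a chosen set of inputs, while other inputs stay fixed. The mean of the image acts as the switch. A nested order of thresholds then lets us apply the erasure to one small piece of the input space at a time. None of the theorems of \cite{Liu} is needed in the proofs.

Section 2 fixes the architecture. Section 3 proves the approximation theorem and the matching impossibility results, and gives a counterexample on two pixels. Section 4 lists what remains open.

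Convolutional factorization is due to Zhou \cite{Zhou}, whose single-channel networks are one-dimensional, grow in width and have position-dependent biases. He, Li and Xu \cite{HLX} point out that the polynomial factorization behind it does not extend to two dimensions, and they use many channels instead. Lemma~\ref{factor} removes this obstacle on periodic grids. With zero padding, which breaks equivariance, Hwang and Kang \cite{HK} obtain uniform universality with $\cin+\cout+2$ channels.

For fully connected ReLU networks on a cube, Kim, Min and Park \cite{KMP} found the minimum $L^p$ width $\max\{d_{\rm in},d_{\rm out},2\}$. From them we take the plan of cutting off small pieces and collapsing each to a point, which builds on \cite{HS,PYLS}. The reduction of equivariant approximation to the transport of finitely many points appears in \cite{LLS}. The basic tool of \cite{KMP} is a projection onto an arbitrary half-space along an arbitrary transversal direction. It is not available here, because a single filter determines both the half-space and the direction, and acts at all pixels at once. Lemmas~\ref{collapse} and~\ref{sort} take its place.

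\section{Equivariant CNN Architecture}

We first describe convolution and a pair of coordinates adapted to it. We then define the networks and their hypothesis space.

\subsection{Prelims}

Let $G$ be a finite group of order $N\ge2$ with neutral element $o$. Its elements are called \emph{pixels}. The main example is the \emph{periodic grid} $\Z_{n_1}\times\cdots\times\Z_{n_D}$. Other groups give the group convolutions of \cite{CW}.

An \emph{image} is an element of $V=\R^G$, with Euclidean inner product and norm $|\cdot|$. We write $\one$ for the constant image $1$ and $\one_g$ for the indicator of $g$. The ReLU $\sigma(t)=\max\{t,0\}$ acts pixel by pixel. Convolution and shifts are defined by
\[
(x*w)(g)=\sum_{h\in G}x(h)\,w(h^{-1}g),\qquad \tau_gx=\one_g*x .
\]
With $\check u(g)=u(g^{-1})$ we have
\begin{equation}\label{corr}
(x*\check u)(g)=\langle x,\tau_gu\rangle .
\end{equation}

Let $V_0$ be the space of images of mean zero. We write an image as
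\[
x=s\one+y=(s,y),\qquad s\in\R,\quad y\in V_0 .
\]
Under convolution, $V_0$ is an algebra with unit $e=\one_o-\one/N$. We call $u\in V_0$ \emph{regular} if it has an inverse $u^{-1}$ in this algebra. The other elements form the zero set of a nonzero polynomial, the determinant of $y\mapsto y*u$ on $V_0$. If $u$ is regular, so are $\check u$ and $\tau_gu$. Moreover $\tau_gu\ne u$ for $g\ne o$, since otherwise $\tau_ge=e$.

For $\lambda\in\R$ and $w\in V_0$, convolution with $\lambda\one/N+w$ is the map
\[
U_{\lambda,w}(s,y)=(\lambda s,\;y*w).
\]
If $\lambda\neq0$ and $w$ is regular, its inverse is the convolution $U_{1/\lambda,w^{-1}}$. We abbreviate $U_\lambda=U_{\lambda,e}$.

\subsection{Equivariant CNN}

Fix a \emph{stencil} $S\subset G$. On a periodic grid, $S$ may be any set containing the \emph{cross}, which consists of the origin and its neighbors along the $D$ axes. The usual $3\times\cdots\times3$ kernel qualifies. On any other group we take $S=G$.

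\begin{defn}
An \emph{affine convolution} $T:V^a\to V^{a'}$ has the form
\[
(Tx)_l=\sum_{i=1}^a x_i*w_{il}+b_l\one,\qquad l=1,\dots,a',
\]
with filters $w_{il}$ supported in $S$ and $b_l\in\R$. A \emph{CNN} of depth $J\ge1$ is given by affine convolutions $T^{(1)},\dots,T^{(J+1)}$. Its hidden layers are
\[
h^{(j)}=\sigma\big(T^{(j)}h^{(j-1)}\big)\in V^{c_j},\qquad j=1,\dots,J,
\]
where $h^{(0)}=x\in V^{\cin}$, and its output is $T^{(J+1)}h^{(J)}\in V^{\cout}$.
\end{defn}

Every CNN is \emph{equivariant}: it commutes with the shifts, applied to all channels at once.

\begin{defn}
The hypothesis space $\mathcal H_c$ consists of the maps computed by CNNs of any depth with $c_1,\dots,c_J\le c$. Let $\Omega=[0,1]^G$ and $1\le p<\infty$. We call $\mathcal H_c$ \emph{$L^p$-universal} if it is dense among the equivariant maps in $L^p(\Omega^{\cin};V^{\cout})$. We call it \emph{uniformly universal} if it is dense, in the supremum norm on $\Omega^{\cin}$, among the continuous equivariant maps.
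\end{defn}

A pixelwise affine change of variables replaces $[0,1]$ by any other interval. Universality therefore extends to every cube, and so to every compact set of inputs.

\section{Main Result}

This section has three parts. The first shows that $\max\{\cin,\cout\}$ channels suffice in $L^p$. The second shows that fewer do not, and that uniform approximation needs more than $\cin$. The third shows that the assumption $N\ge3$ cannot be dropped.

\subsection{Approximation with $\max\{\cin,\cout\}$ channels}

Almost all of the work concerns one channel. We begin by removing the restriction on the filters.

\begin{lem}[Factorization in any dimension]\label{factor}
On a periodic grid, every filter is a convolution product of at most $(N+2^D)/2$ filters supported in the cross.
\end{lem}

\begin{proof}
Write frequencies as $\xi=(\xi_1,\dots,\xi_D)$, with $\xi_j\in(2\pi/n_j)\Z$ modulo $2\pi$. The Fourier transforms of the filters supported in the cross are the real linear combinations of $1$, $\cos\xi_j$ and $i\sin\xi_j$. Fix a frequency $\zeta$ and consider the functions
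\[
\cos\xi_j-\cos\zeta_j,\qquad i(\sin\zeta_j\sin\xi_l-\sin\zeta_l\sin\xi_j),\qquad 1\le j,l\le D .
\]
At a common zero, the first family gives $\xi_j=\pm\zeta_j$. The second makes the signs agree on all $j$ with $\sin\zeta_j\ne0$. So the common zeros are $\pm\zeta$. There are finitely many frequencies, so a generic real combination gives a cross filter $w_\zeta$ whose transform vanishes exactly at $\pm\zeta$.

Let $\Xi$ contain one frequency from each pair $\pm\zeta$, so that $|\Xi|\le(N+2^D)/2$. Put $\mathbb F_\zeta=\R$ if $\zeta=-\zeta$, and $\mathbb F_\zeta=\mathbb C$ otherwise. The Fourier transform identifies the algebra $V$ with $\prod_{\zeta\in\Xi}\mathbb F_\zeta$. Evaluation of the transform at $\zeta$ maps the cross filters onto $\mathbb F_\zeta$. Let $L_\zeta$ be a real-linear right inverse of this map.

For $z\in\prod\mathbb F_\zeta$, let $\Pi(z)$ be the convolution product of the filters $w_\zeta+L_\zeta z_\zeta$, $\zeta\in\Xi$. Then
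\[
\widehat{\Pi(z)}(\zeta)=z_\zeta\Big(\prod_{\zeta'\in\Xi\setminus\{\zeta\}}\widehat{w_{\zeta'}}(\zeta)+O(|z|)\Big)\qquad(z\to0).
\]
Hence $\Pi(0)=0$ and the derivative of $\Pi$ at $0$ is invertible. By the inverse function theorem, every sufficiently small filter is of the form $\Pi(z)$. Rescaling one factor gives every filter.
\end{proof}

Call the following operations \emph{elementary}: convolving one channel with an arbitrary filter; applying $\sigma$ to one channel; and applying the same affine map $\R^a\to\R^{a'}$ to the channel values at every pixel.

\begin{lem}[Realization, cf.~\cite{Zhou,Liu}]\label{realize}
A composition of elementary operations that never uses more than $c$ channels agrees, on any given compact set, with a member of $\mathcal H_c$.
\end{lem}

\begin{proof}
By Lemma~\ref{factor}, or trivially if $S=G$, we may assume that all filters are supported in $S$. On a compact set all intermediate pixel values are bounded by some $L$, so $\sigma(x+L\one)-L\one=x$. Insert this identity wherever the architecture has a ReLU that is not wanted, and absorb the constants into the biases.
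\end{proof}

Let $\M$ be the set of all finite compositions of $\sigma$ and maps $x\mapsto x*w+b\one$ on $V$, with $w\in V$ and $b\in\R$ arbitrary. Its members are continuous and equivariant, and it contains the pixelwise maps $\min(\cdot,b)$ and $\max(\cdot,b)$. To \emph{fix} a set will always mean to fix each of its points.

The next lemma resembles Liu's erasure step.

\begin{lem}[Erasure]\label{mask}
Let $B\subset V$ be compact, and let $s_0$ be smaller than the mean of every image in $B$. Let $r\in\R$ and $t,\varepsilon>0$. Then some map in $\M$ fixes $B$ and sends
\[
\{(s_0,y):\ y(o)=r,\ \ y(g)\le r-t\ \text{ for all }g\ne o\}
\]
to a single point $(s',te)$ with $|s'-s_0|<\varepsilon$.
\end{lem}

\begin{proof}
Use $U_\Lambda^{-1}\circ\max(\cdot,b)\circ U_\Lambda$ with $b=\Lambda s_0+r-t$ and $\Lambda$ large. On $B$ all pixel values $\Lambda s+y(g)$ exceed $b$, so $B$ is fixed. On the displayed set the maximum equals $b\one+t\one_o$. The output is therefore $\big(s_0+(r-t+t/N)/\Lambda,\;te\big)$.
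\end{proof}

Put $\theta=e(o)=1-1/N$. For $\lambda\ne0$ and $b\in\R$, define the \emph{cut}
\[
C_{\lambda,b}=U_\lambda^{-1}\circ\min(\cdot,b)\circ U_\lambda\in\M .
\]
If $y(g)+\lambda s\le b$ for all $g\ne o$, the minimum only subtracts a multiple of $\one_o=\one/N+e$. In that case
\begin{equation}\label{cut}
C_{\lambda,b}(s,y)=\Big(s-\frac{\omega}{N\lambda},\;y-\omega e\Big),\qquad \omega=\sigma\big(y(o)+\lambda s-b\big).
\end{equation}
If $\omega>0$, the new point satisfies $y(o)+\lambda s=b$.

For $\rho>0$ we use a simplex and the prism over one of its facets:
\begin{align*}
\Delta_\rho&=\{y\in V_0:\ y(g)\le\rho\ \text{ for all }g\},\\
P_\rho&=\Big\{y\in V_0:\ y(o)>\rho,\ \ y(g)+\frac{y(o)-\rho}{N-1}\le\rho\ \text{ for all }g\ne o\Big\}.
\end{align*}
On $P_\rho$ we have $y(g)<\rho$ for $g\ne o$. Since $e(g)+e(o)/(N-1)=0$ for $g\neq o$, we also have
\begin{equation}\label{prism}
y\in P_\rho,\quad y'\in y+\R e,\quad y'(o)>\beta\ge\rho\quad\Longrightarrow\quad y'\in P_\beta .
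\end{equation}

\begin{lem}[Collapse]\label{collapse}
Let $A\subset\R\times P_\beta$ and $B\subset\R\times\Delta_\beta$ be compact, with $A$ nonempty. For all sufficiently small $t>0$, some map in $\M$ fixes $B$ and sends $A$ to a single point $(s',te)$ with $s'<0$.
\end{lem}

\begin{proof}
Write $\min_Ay(o)=\beta+2\gamma$, so that $\gamma>0$, and put $b=\beta+\gamma$. Fix $s_0<0$ smaller than every mean in $B$. For small $\lambda>0$ set
\[
\mu=-\frac{\lambda}{N-1},\qquad b'=b+(\mu-\lambda)s_0=b+O(\lambda).
\]
We apply $C_{\lambda,b}$ and then $C_{\mu,b'}$. All error terms below are uniform on $A\cup B$. Since $b>\beta$, both cuts fix $B$ when $\lambda$ is small.

Let $(s,y)\in A$. Formula \eqref{cut} applies to the first cut, with $\omega=y(o)-b+O(\lambda)\ge\gamma/2$. Its output $(s_1,y_1)$ satisfies
\[
y_1=y-\omega e,\qquad \lambda s_1=-\omega/N+O(\lambda),\qquad y_1(o)+\lambda s_1=b .
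\]
Consequently, by the definition of $P_\beta$,
\begin{align*}
y_1(g)+\mu s_1&=y(g)+\frac{\omega}{N-1}+O(\lambda)\le\beta+O(\lambda)<b'\qquad(g\ne o),\\
y_1(o)+\mu s_1&=b+\frac{\omega}{N-1}+O(\lambda)>b' .
\end{align*}
So \eqref{cut} also applies to the second cut, with some $\omega'>0$. That cut changes $y(o)+\lambda s$ by $-\theta\omega'-\lambda\omega'/(N\mu)=0$. Its output $(s_2,y_2)$ therefore satisfies both
\[
y_2(o)+\lambda s_2=b\qquad\text{and}\qquad y_2(o)+\mu s_2=b' .
\]
Hence $s_2=s_0$ and $y_2(o)=r:=b-\lambda s_0>\beta$, for every point of $A$. By \eqref{prism}, $y_2(g)<\beta$ for $g\ne o$. Lemma~\ref{mask} now applies for every $0<t\le r-\beta$.
\end{proof}

This lemma separates $A$ from $B$ by the value $r=y(o)$ alone, and it forgets the mean. Before using it we must arrange that $r$ nearly determines the original mean. This is a problem in the $(r,s)$-plane, where we regard $s$ as the height.

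The \emph{planar cut} along a line $r+\lambda s=b$, with $\lambda>0$, is the map induced by \eqref{cut}:
\[
(r,s)\mapsto\big(r-\theta\omega,\;s-(1-\theta)\omega/\lambda\big),\qquad\omega=\sigma(r+\lambda s-b).
\]
It fixes the points on or below the line. A point $p$ above the line goes to
\begin{equation}\label{HV}
\theta\,p_H+(1-\theta)\,p_V,
\end{equation}
where $p_H$ and $p_V$ are its horizontal and vertical projections onto the line. A \emph{removal at $\beta$} deletes all points whose current $r$-coordinate exceeds $\beta$. A \emph{program} is a finite sequence of planar cuts and removals.

\begin{lem}[Sorting by height]\label{sort}
Let $Q=(\rho,\rho+h]\times[0,1]$ and $\delta,\varepsilon>0$. There are a program and a finite union of intervals $Z$, of total length less than $\varepsilon$, with the following properties.
\begin{enumerate}
\item[(a)] Every cut fixes the quadrant $\{r\le\rho,\ s\le1\}$, and every removal is at some $\beta\ge\rho$.
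\item[(b)] Every point of $Q$ is eventually removed, and satisfies $r>\rho$ until then.
\item[(c)] If two points of $Q$ start with $r\notin Z$ and are deleted by the same removal, their initial heights differ by at most $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
The description \eqref{HV} is unchanged by increasing affine changes of $r$, so we may take $Q=(0,1]\times[0,1]$. Put $\eta=\delta/3$. Choose $k\ge1$ such that $k$ tosses of a fair coin give at most $2/\eta$ heads with probability less than $\varepsilon$. Then choose $m\ge1$ with $k(3/4)^m\le1$, and put $q=2^m$.

\emph{Step 1: the program.} For $0\le j\le k$, the intervals of level $j$ are the sets $I=(\alpha,\alpha+q^{-j}]\subset(0,1]$ with $\alpha\in q^{-j}\Z$. Each interval of level $j<k$ has $q$ children. Attach a line $s=\ell_I(r)$ to each interval by
\[
\ell_{(0,1]}(r)=1-\eta r,\qquad \ell_I(r)=\ell_{I'}(\alpha)-\eta q^j(r-\alpha),
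\]
where $I'$ is the parent of $I$. The line $\ell_I$ drops by $\eta$ across $I$. Call $(\alpha,\ell_I(\alpha))$ the \emph{pivot} of $I$.

The \emph{turn} of $(0,1]$ is the single cut along $\ell_{(0,1]}$. The turn of any other $I$ consists of $m$ cuts along lines through its pivot, with slopes $2,4,\dots,2^m$ times the slope of $\ell_{I'}$. The last of these lines is $\ell_I$.

To \emph{visit} $I$, first perform its turn. Then remove at $\alpha$ if $I$ has level $k$, and otherwise visit its children from right to left. The program is the visit of $(0,1]$.

\emph{Step 2: which cuts move a point.} Cuts never increase either coordinate. So after the turn of $I$, all points stay on or below $\ell_I$ for the rest of the program.

By downward induction on the level, every line used in the visit of $I$ lies on or above $\ell_{I'}$ over $\{r\le\alpha\}$. This visit therefore does not affect points with $r\le\alpha$. In the same way, all lines lie on or above $\ell_{(0,1]}$ over $\{r\le0\}$, which gives (a).

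A point with $r\in I$ begins the turn of $I$ no higher than the pivot. Whenever a cut of this turn moves it, $p_H$ has $r\ge\alpha$ and $p_V$ has $r>\alpha$. By \eqref{HV}, its $r$-coordinate stays in $I$.

It follows by induction that the visit of $I$ begins with no point to the right of $I$, and removes exactly the points over $I$. This gives (b). It also shows that each point has a chain $I_0\supset I_1\supset\dots\supset I_k$ of intervals, one of each level, such that it moves only during their turns and is removed in the visit of $I_k$.

\emph{Step 3: points that never move.} Let $d_1,\dots,d_k$ be the base-$q$ digits of the left endpoint of $I_k$. A point that never moves satisfies
\[
0\le s\le\ell_{I_k}(r)\le1-\eta\,(d_1+\dots+d_k)/q .
\]
So at most $2/\eta$ of these digits are at least $q/2$. Let $Z$ be the union of the intervals of level $k$ with this property. Its length is less than $\varepsilon$, by the choice of $k$.

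\emph{Step 4: points that move.} Suppose that a point first moves in the turn of $I_j$. It lands on the current line, to the right of the pivot. Every later cut in the turns of $I_j,\dots,I_k$ then moves it onto the next line.

In the turn of $I_j$, the point starts no higher than the pivot and ends on $\ell_{I_j}$ over $I_j$. So it loses at most $\eta$ in height.

In the turn of $I_i$ with $i>j$, each cut doubles the slope of the line on which the point lies. By \eqref{HV}, this multiplies its horizontal distance from the pivot by $\theta/2+1-\theta\le3/4$. The point thus ends at most $(3/4)^mq^{-i}$ to the right of the pivot, and at most $(3/4)^m\eta$ below it.

The total loss of height is at most $\eta+k(3/4)^m\eta\le2\eta$. At its removal the point lies on $\ell_{I_k}$ over $I_k$, where heights vary by at most $\eta$. So all such points deleted by one removal have initial heights in an interval of length $3\eta=\delta$. This gives (c).
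\end{proof}

\begin{lem}[Encoding]\label{encode}
Let $0<\delta<1$. There are nonempty compact sets $A_1,\dots,A_n\subset\Omega$ of diameter at most $\delta$, whose shifts cover $\Omega$ up to a set of measure at most $\delta$, and a map $\Phi\in\M$ such that
\[
\Phi(A_j)=\{(s_j,y_j)\},\qquad y_j\text{ regular},\qquad |y_1|>\dots>|y_n| .
\]
\end{lem}

\begin{proof}
\emph{Step 1: caps.} Choose a compact shift-invariant set $K\subset\Omega$ on which $y$ is regular and whose complement in $\Omega$ has measure less than $\delta/2$. Let $Y_1$ be its projection to $V_0$. Put
\[
\gamma=\min\{|u-\tau_gu|:\ u\in Y_1,\ g\ne o\}>0,
\]
and fix $h>0$ with $\sqrt{2h}\le\min\{\gamma/3,\delta/4\}$. As long as $Y_i$ is nonempty, choose $u_i\in Y_i$ of maximal norm and define
\begin{gather*}
\rho_i=|u_i|^2-h,\qquad Y_{i+1}=\{y\in Y_i:\ y*\check u_i\in\Delta_{\rho_i}\},\\
E_i=\{(s,y)\in K:\ y\in Y_i,\ \langle y,u_i\rangle>\rho_i\}.
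\end{gather*}
Here $\rho_i>0$, since $|u_i|\ge\gamma/2$. The sets $Y_i$ are compact and shift-invariant. For $i'>i$ we have $\langle u_i-u_{i'},u_i\rangle\ge h$. So the $u_i$ are uniformly separated in a bounded set, and the process stops. By \eqref{corr}, the shifts of the caps $E_i$ cover $K$.

Let $(s,y)\in E_i$ and $z=y*\check u_i$. Then $\rho_i<z(o)\le\rho_i+h$ and
\[
|y-u_i|^2\le2|u_i|^2-2z(o)<2h .
\]
For $g\ne o$ it follows that $|y-\tau_gu_i|\ge\gamma-\sqrt{2h}\ge2\sqrt{2h}$, and so
\[
z(g)=\tfrac12\big(|y|^2+|u_i|^2-|y-\tau_gu_i|^2\big)\le\rho_i-3h .
\]
Hence $z\in P_{\rho_i}$.

\emph{Step 2: pieces.} For each $i$, apply Lemma~\ref{sort} to $(\rho_i,\rho_i+h]\times[0,1]$ with height tolerance $\delta/(2\sqrt N)$. This gives a program and a set $Z_i$. Attach to $(s,y)\in E_i$ the planar point $(\langle y,u_i\rangle,s)$.

Discard the images with $\langle y,u_i\rangle\in Z_i$. Their measure is as small as we wish if $Z_i$ is short enough. Divide the rest of $E_i$ according to the removal that deletes the planar point. This yields finitely many Borel sets of diameter at most $2\sqrt{2h}+\delta/2\le\delta$.

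Replace each of them by a compact subset of nearly the same measure, so that the total measure lost in this step is less than $\delta/(2N)$. The nonempty sets obtained are the \emph{pieces} $A_j$. We list them first by $i$ and then in order of removal. Their shifts cover $\Omega$ up to measure $\delta$.

\emph{Step 3: the map.} Call $(s,y)$ \emph{stored} if $s<0$, $y$ is regular and $|y|\le\min_i\rho_i/|u_i|$. By \eqref{corr}, a stored point has $y*\check u_i\in\Delta_{\rho_i}$ for every $i$.

Suppose that we have a map in $\M$ which sends each piece of $E_1,\dots,E_{i-1}$ to a stored point, with strictly decreasing $|y|$, and fixes all other pieces. Follow it by $U_{1,\check u_i}$. The pieces of $E_i$ now lie in $(-\infty,1]\times P_{\rho_i}$. The stored points and the later pieces lie in $(-\infty,1]\times\Delta_{\rho_i}$. Run the $i$-th program as follows.

For a planar cut, apply the corresponding $C_{\lambda,b}$. By (a), we have $y(g)+\lambda s\le b$ whenever $y(g)\le\rho_i$ and $s\le1$. So $(-\infty,1]\times\Delta_{\rho_i}$ is fixed, and \eqref{cut} applies to the remaining pieces of $E_i$. On them, $(y(o),s)$ follows the planar program exactly. By (b) and \eqref{prism}, they stay in $(-\infty,1]\times P_{\rho_i}$.

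For a removal at $\beta$, do nothing unless a piece belongs to it. If one does, its current image lies in $\R\times P_\beta$ by \eqref{prism}. The other remaining pieces of $E_i$ have $y(o)\le\beta$, so the current images of all other pieces lie in $\R\times\Delta_\beta$. Apply Lemma~\ref{collapse} to send this piece to $(s',te)$ and fix the others. Choose $t$ so small that
\[
U_{1,\check u_i}^{-1}(s',te)=(s',t\check u_i^{-1})
\]
is stored and has smaller $|y|$ than all points stored before. In particular $te\in\Delta_{\rho_i}$, so the rest of the program fixes $(s',te)$.

At the end of the program apply $U_{1,\check u_i}^{-1}$. This completes the induction step, and after the last cap we obtain $\Phi$.
\end{proof}

It remains to move the stored points to their targets. Call $v\in V_0$ \emph{peaked} if it is regular and $v(o)>v(g)$ for all $g\ne o$.

\begin{lem}[Peaked filters]\label{peaked}
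If $N\ge3$, every regular element is a convolution product of peaked elements.
\end{lem}

\begin{proof}
The peaked elements form a neighborhood of $e$ in the group of regular elements. Their products therefore contain the identity component, and it suffices to show that they meet every component.

By the theorems of Maschke and Wedderburn, $V_0$ is a product of matrix algebras over $\R$, $\mathbb C$ and the quaternions. Only the real factors have disconnected groups of units. So the component of $u$ is determined by the signs of $\det\pi(u)$, where $\pi$ runs over the nontrivial absolutely irreducible real representations and $\pi(u)=\sum_gu(g)\pi(g)$. On a grid these are the nontrivial characters with values $\pm1$.

Take such a $\pi$, in orthogonal form and of degree $d$. From $d^2<N$ and $N\ge3$ we get $2d<N$. With $\pi_{11}$ its first matrix coefficient, put
\[
v=e-(1+\varepsilon)\frac dN\,\pi_{11}.
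\]
By the Schur orthogonality relations, $v\in V_0$ and $\pi(v)=\operatorname{diag}(-\varepsilon,1,\dots,1)$, while $v$ acts as the identity in the other nontrivial irreducible representations. For $g\ne o$ and small $\varepsilon>0$,
\[
v(o)-v(g)\ge1-2(1+\varepsilon)d/N>0 .
\]
Thus each sign can be changed separately by a peaked element.
\end{proof}

\begin{lem}[Interpolation]\label{interp}
Let $p_j=(s_j,y_j)$, $1\le j\le n$, where the $y_j$ are regular and have distinct norms. Let $p_j^*\in V$ and $\varepsilon>0$. If $N\ge3$, some $\Psi\in\M$ satisfies $|\Psi(p_j)-p_j^*|<\varepsilon$ for all $j$. If $N=2$, the same holds when all $p_j^*$ are constant images.
\end{lem}

\begin{proof}
Call a configuration in $V^n$ \emph{reachable} from $(p_j)_j$ if it is a limit of configurations $(\Psi(p_j))_j$ with $\Psi\in\M$. This relation is transitive, because the maps in $\M$ are continuous. We first describe two moves, each of which changes only one point.

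\emph{Step 1: if $y_j$ is regular and strictly the longest, then $s_j$ can be lowered by any $a>0$.} Apply $U_{1,\check y_j}$. By \eqref{corr}, the $y$-part of point $j$ now has the value $|y_j|^2$ at $o$. All other values $\langle y_l,\tau_gy_j\rangle$, $(l,g)\neq(j,o)$, are strictly smaller. Put $b=|y_j|^2+\lambda s_j-N\lambda a$. For small $\lambda>0$, the cut $C_{\lambda,b}$ fixes the other points and acts on point $j$ by \eqref{cut}, with $\omega=N\lambda a$. Undo $U_{1,\check y_j}$ and let $\lambda\to0$.

\emph{Step 2: if $y_j$ and $y'$ are regular and $s_j$ is strictly the smallest mean, then $y_j$ can be replaced by $ty'$ for all $0<t\le t_0$, where $t_0$ depends only on $y_j$ and $y'$.} Let $v$ be peaked and put $w=y_j^{-1}*v$. The map $U_{1,w}$ turns point $j$ into $(s_j,v)$. Apply Lemma~\ref{mask} and undo $U_{1,w}$. In the limit this replaces $y_j$ by $t\,v^{-1}*y_j$, for any
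\[
0<t\le v(o)-\max_{g\ne o}v(g).
\]
By Lemma~\ref{peaked}, write $y_j*(y')^{-1}=v_1*\dots*v_m$ with peaked factors. Using $v_1,\dots,v_m$ in this order proves the claim for $N\ge3$. If $y'$ is a positive multiple of $y_j$, then $v=e$ suffices, so this case also holds for $N=2$.

\emph{Step 3: one pass.} Order the points so that $|y_1|>\dots>|y_n|$. Let $s_1'>\dots>s_n'$ be smaller than all the $s_j$, and let $y_1',\dots,y_n'$ be regular. We claim that $(s_j',ty_j')_j$ is reachable for all small $t>0$.

Treat $j=1,\dots,n$ in turn. Lower $s_j$ to $s_j'$ by Step 1, which makes it strictly the smallest mean. Then replace $y_j$ by $ty_j'$ by Step 2. If $t\max_j|y_j'|<|y_n|$, the next point now has strictly the longest $y$-part, and we can continue.

\emph{Step 4: two passes.} Write $p_j^*=(s_j^*,y_j^*)$. After a small perturbation, the $s_j^*$ are distinct and the $y_j^*$ are regular. In a first pass, take the $y_j'$ to be positive multiples of the $y_j$ whose norms are in the same order as the numbers $s_j^*$. A second pass then reaches $(s_j^*-L,\,ty_j^*)_j$, for some large $L$ and small $t$. Finish with the map $(s,y)\mapsto(s+L,y/t)$, which is in $\M$.

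If $N=2$ and the targets are constant, use positive multiples in the second pass too, and finish with $(s,y)\mapsto(s+L,0)$.
\end{proof}

\begin{thm}\label{main}
Let $N\ge3$, $1\le p<\infty$ and $c\ge\max\{\cin,\cout\}$. Then $\mathcal H_c$ is $L^p$-universal.
\end{thm}

\begin{proof}
Averaging a continuous approximation over $G$ shows that the continuous equivariant maps are dense among the equivariant $L^p$ maps. So let the target $F$ be continuous.

\emph{Step 1: one channel.} Let $\cin=\cout=1$. Take $A_j$ and $\Phi$ from Lemma~\ref{encode}, and choose $a_j\in A_j$. Lemma~\ref{interp} gives $\Psi\in\M$ with $|\Psi(\Phi(a_j))-F(a_j)|<\delta$ for all $j$. Since $\Phi$ is constant on $A_j$,
\[
|\Psi\circ\Phi-F|\le\delta+\omega_F(\delta)\quad\text{on }A_j,
\]
where $\omega_F$ is the modulus of continuity. By equivariance, the same bound holds on all shifts of $A_j$.

Let $M$ bound the pixel values of $F$, and clip the output to $[-M,M]$. The clipped map is in $\M$. Its error is no larger on the shifts of the pieces, and is at most $2M\sqrt N$ on the remaining set, which has measure at most $\delta$. So the $L^p$ error tends to zero with $\delta$.

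Thus, on any cube, every equivariant $L^p$ map with one input and one output channel is a limit of bounded maps in $\M$.

\emph{Step 2: several channels.} Ignoring a null set, assume that all pixel values lie in $[0,1)$. For an integer $q\ge2$, define pixelwise
\[
\tilde x=\Big(x_1,\frac{\lfloor qx_2\rfloor}{q},\dots,\frac{\lfloor qx_{\cin}\rfloor}{q}\Big),\qquad
E(x)=x_1+\sum_{i=2}^{\cin}q^{i-2}\lfloor qx_i\rfloor .
\]
Choose $q$ so that $F(\tilde x)$ is uniformly close to $F(x)$. The value $\tilde x$ can be read off from $E(x)$ pixel by pixel. Hence the $l$-th channel of $F(\tilde x)$ equals $D_l(E(x))$, for a bounded equivariant Borel map $D_l$ on the cube $[0,q^{\cin-1})^G$. The map $E$ carries Lebesgue measure to the uniform probability measure on this cube. By Step 1, there are bounded $\Psi_l\in\M$ such that $\Psi_l\circ E$ is close to $D_l\circ E$ in $L^p$.

Again by Step 1, choose $\Phi_\nu\in\M$ converging in $L^p(\Omega)$ to the pixelwise map $\lfloor q\,\cdot\rfloor$. Then
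\[
E_\nu(x)=x_1+\sum_{i=2}^{\cin}q^{i-2}\Phi_\nu(x_i)
\]
converges to $E$ in measure. Each $\Psi_l$ is bounded and continuous, so $\Psi_l\circ E_\nu\to\Psi_l\circ E$ in $L^p$.

The map $(\Psi_l\circ E_\nu)_{l\le\cout}$ processes the input channels separately, forms their weighted sum, copies it into $\cout$ channels, and processes these separately. It never uses more than $\max\{\cin,\cout\}$ channels. Lemma~\ref{realize} completes the proof.
\end{proof}

\begin{rem}[Invariant functions and the two-channel threshold]\label{LLSrem}
Let $f\in L^p(\Omega)$ be real-valued and shift-invariant. Step 1 applies to $F=f\one$ for every $N\ge2$, because the targets in Lemma~\ref{interp} are then constant images. So one-channel networks followed by mean, sum or max pooling approximate every invariant function.

The one-channel layers of \cite{LLS} are the maps $x\mapsto v\,\sigma(x*w+b\one)$, with $v,b\in\R$ and unrestricted $w$. The non-universality statements there allow a constant to be added to the output. On a cube our networks are of this form, since the last affine convolution $T$ can be written as $\sigma(T\,\cdot+L\one)-L\one$. Hence Theorem 2.1(3) of \cite{LLS}, on invariant functions, fails for these poolings on every grid with at least two pixels. Theorem 2.2(3), on equivariant maps, fails on every grid with at least three pixels. The positive results of \cite{LLS} are not affected.
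\end{rem}

\subsection{Impossibility with fewer channels}

We now show that Theorem~\ref{main} is sharp. The arguments are the equivariant versions of known ones for fully connected networks \cite{Cai,HS,KMP}, and the lower bounds hold for every stencil.

\begin{thm}\label{lower}
If $c<\max\{\cin,\cout\}$, then $\mathcal H_c$ is not $L^p$-universal.
\end{thm}

\begin{proof}
Suppose that $c<\cin$. The linear part of $T^{(1)}$ has a kernel, so each network is constant along some unit vector $v$. Let $x_0$ be the center of $\Omega^{\cin}$, and let every output pixel of the target equal $f(x)=|x-x_0|^2$. Let $W$ be the ball of radius $1/8$ about $x_0$. Both $W$ and $W+\frac38v$ lie in the cube. We have $f\le1/64$ on the first ball and $f\ge4/64$ on the second. The $L^1$ error is therefore at least $\frac3{64}\operatorname{vol}(W)$, and so is the $L^p$ error.

Suppose that $c<\cout$. Then the output lies in an affine hyperplane, so each network $\Phi$ has $\langle v,\Phi\rangle$ constant for some unit vector $v$. Take $F_l(x)(g)=x_1(g)^l$ for $1\le l\le\cout$. These monomials and the constant $1$ are linearly independent. By compactness of the unit sphere, the $L^p$ distance from $\langle v,F\rangle$ to the constants has a positive lower bound independent of $v$.
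\end{proof}

For the uniform norm we use two results of Hanin and Sellke \cite[Theorem 1 and Proposition 3]{HS}. First, some continuous $f:[0,1]^d\to\R$ is not a uniform limit of fully connected ReLU networks of width at most $d$. Second, every continuous $f:[0,1]^d\to\R^{d'}$ is a uniform limit of \emph{max-min strings}. These are the maps obtained from an affine map by repeatedly taking the coordinatewise maximum or minimum with another affine map.

\begin{thm}\label{uniform}
The space $\mathcal H_c$ is not uniformly universal if $c\le\cin$, and it is uniformly universal if $c\ge\cin+\cout$. In particular, the minimum is $\cin+1$ when $\cout=1$.
\end{thm}

\begin{proof}
Continuous equivariant maps $F$ correspond bijectively to continuous functions $f:\Omega^{\cin}\to\R^{\cout}$, through $F(x)(g)=f(\tau_g^{-1}x)$. If $c\le\cin$, the output of a CNN at $o$ is a fully connected network of width at most the input dimension $N\cin$. This proves the first claim.

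For the second, approximate $f$ by a max-min string. Keep $x$ in $\cin$ channels, and keep the equivariant map of the partial string in $\cout$ further channels $u$. By \eqref{corr}, an affine function corresponds to a map $\ell(x)$ whose channels are sums of convolutions of the $x_i$ and a constant. We can add $\pm\ell(x)$ to $u$ by elementary operations, one filter coefficient at a time: convolve $x_i$ with $\one_g$, add a multiple of it to a channel of $u$, and convolve it with $\one_{g^{-1}}$. The identities
\[
\max(u,\ell)=\ell+\sigma(u-\ell),\qquad \min(u,\ell)=\ell-\sigma(\ell-u)
\]
and Lemma~\ref{realize} finish the proof.
\end{proof}

\subsection{A concrete counterexample}

The assumption $N\ge3$ entered only through Lemma~\ref{peaked}. The following example shows that it is needed. Let $G=\Z_2$, and consider the equivariant map
\[
F(x_0,x_1)=(x_0^2,x_1^2)\qquad\text{on }[-1,1]^2 .
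\]
Put $d(x)=x_0-x_1$. An affine convolution with filter $(w_0,w_1)$ multiplies $d$ by $w_0-w_1$. The ReLU multiplies $d$ by a factor in $[0,1]$ that depends on $x$. Hence every one-channel network $\Phi$ satisfies
\[
d(\Phi(x))=\epsilon\,\kappa(x)\,d(x),\qquad \kappa(x)\ge0,
\]
with a sign $\epsilon\in\{1,-1\}$ independent of $x$.

On the other hand, $d(F(x))=(x_0+x_1)\,d(x)$. On the half of the square where $\epsilon(x_0+x_1)<0$, we obtain
\[
|F(x)-\Phi(x)|^2\ge\tfrac12\big(d(F(x))-d(\Phi(x))\big)^2\ge\tfrac12(x_0^2-x_1^2)^2 .
\]
The integral of $(x_0^2-x_1^2)^2$ over the square is $32/45$, and each half carries half of it. Therefore, at any depth,
\[
\|F-\Phi\|_{L^2}^2\ge\frac8{45}.
\]

\paragraph{Summary.}
With at least three pixels, Theorems~\ref{main} and~\ref{lower} show that the minimum number of channels for equivariant $L^p$ approximation is exactly $\max\{\cin,\cout\}$. For single-channel images, the minimum is one in $L^p$ and two in the uniform norm. On two pixels, one channel still approximates all invariant functions in $L^p$, but not all equivariant maps.

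\section{Further Questions and Future Work}

The following problems are not settled by our arguments.

\begin{itemize}
\item \textbf{Kernels of size two.} Two channels and kernels of size two are universal \cite{LLS}. Is one channel enough with such kernels? Lemma~\ref{factor} fails for them. On $\Z_4$, every product of filters supported on two adjacent pixels satisfies $|\widehat w(0)\,\widehat w(\pi)|\le|\widehat w(\pi/2)|^2$.

\item \textbf{The cost in depth.} The program of Lemma~\ref{sort} has length at least exponential in $1/\delta$, and we have not tried to shorten it. What is the least depth with which one equivariant channel reaches a given accuracy?

\item \textbf{Small stencils on other groups.} For non-abelian groups we used unrestricted filters. Theorem~\ref{main} holds for any stencil containing $o$ whose filters generate all filters by convolution. Which stencils have this property?

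\item \textbf{Uniform approximation with several outputs.} For $\cout\ge2$, our results place the minimum between $\max\{\cin+1,\cout\}$ and $\cin+\cout$. What is its exact value, and does it depend on the grid?
\end{itemize}

\end{document}
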